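\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\vs{\vspace{.3cm}}
\newcommand{\dd}[1]{\mathbf{d}_{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Local Noise and the Secret-Bit Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two honest parties hold one sample of a finite distribution $P_{ABE}$ shared with an eavesdropper, and filter it, with postselection, into one bit each. Jones and Masanes found that adding local noise can raise the secret-bit fraction of the result. We determine exactly how much the noise of one party can be worth. If the best fraction is at most $x\in(0,1)$ when Alice adds no noise, then it is at most $F(x)$ when she may, for an explicit elementary function $F$. For every $x$ we construct distributions that approach this bound. One has $F(1/2)=0.6307\ldots$ and $F(x)=x+\frac83(1-x)^3+O((1-x)^4)$. We also address two questions of Jones and Masanes. When both honest parties hold bits, reversible filtrations are optimal whenever they reach $2/3$, and this constant cannot be lowered. And there is a uniform distribution on six points for which the fraction exceeds $1/2$, but only if both parties add noise. With three letters per party, noise on both sides can be necessary at fractions arbitrarily close to one.
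\end{abstract}

\section{Introduction}

Two parties, Alice and Bob, can sometimes turn correlated data into a secret key even though an eavesdropper, Eve, holds related data and hears all that they say \cite{maurer,AC}. The data are modelled by a distribution $P_{ABE}$ known to everyone. A curious feature of this problem is that the honest parties may profit from spoiling their own data, because the damage to Eve's knowledge can be greater than the damage to their agreement.

\vs For key rates the effect has a long history. It appears as the auxiliary channel of Csisz\'ar and K\"orner \cite{CK}, and as noisy preprocessing in quantum key distribution \cite{KGR}. Ozols, Smith and Smolin \cite{OSS} found distributions that yield key after noisy processing by one party, but none if all auxiliary variables are eventually handed to Eve. On the other hand, in the standard many-copy model, positivity of the rate does not depend on access to private coins, since these can be drawn from spare samples; see \cite{GGK}.

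\vs This paper concerns the single-copy setting of Jones and Masanes \cite{JM}. Alice and Bob each apply a filtration, which either outputs a bit or rejects the sample. The result, conditioned on acceptance, is scored by its secret-bit fraction: the largest weight with which it contains a perfect secret bit. The supremum of this score is the maximal extractable secret-bit fraction (MESBF), $\Lambda[P_{ABE}]$. A value above $1/2$ guarantees a positive key rate \cite{JM}, and $\Lambda$ also underlies the non-distillability criterion of Masanes and Winter \cite{MW}.

\vs For binary distributions, Jones and Masanes computed the best fraction $\Lambda_R$ available from reversible filtrations. They then gave an example with $\Lambda_R=1/2$ and a noisy filtration that does better; it reaches about $0.503$. They asked for which distributions $\Lambda_R=\Lambda$ \cite[Sec.~IV]{JM}, and whether optimal filtrations can require \emph{both} parties to degrade their data \cite[Sec.~VII]{JM}. We know of no later work on these questions, and of no earlier upper bound on the gain from noise.

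\vs Our results are as follows. (a) For arbitrary finite alphabets, the noise of one party can lift a fraction $x$ to at most an explicit value $F(x)$. (b) This is the exact answer for every $x\in(0,1)$. Thus one party's noise can take $1/2$ arbitrarily close to $0.6307\ldots$ and no further, while for $x$ near one the largest gain is asymptotically $\frac83(1-x)^3$. (c) A party with a two-letter alphabet never needs noise when $\Lambda>2/3$. In particular $\Lambda=\Lambda_R$ for all binary distributions with $\Lambda_R\geq2/3$. (d) For every value of $\Lambda_R$ in $(1/2,2/3)$ there is a binary distribution whose optimal filtrations need noise on both sides. For another binary distribution, noise on both sides is the only way to exceed $1/2$. (e) With three letters per party, noise on both sides can be necessary arbitrarily close to one. Its advantage over noise on one side is of order $(1-x)^3$, the largest order that (a) permits.

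\vs The proof of (a) rounds a noisy filtration using one random threshold common to all letters. This device is standard for cut problems \cite{BTV}, where it is also known that optimal rounding schemes and worst instances are dual to each other \cite{KKSTY}. Here the threshold is coupled to a rescaling that trades one kind of disagreement between Alice and Bob against the other. The rescaling is the one optimized in the proof of \cite[Theorem~3]{JM}.

\vs Section \ref{defs} fixes the notation. Section \ref{one} gives the function $F$ and proves the upper bound. Section \ref{bin} treats binary distributions, and Section \ref{both} gives the distributions for which both parties must add noise. We end with the constants that remain undetermined. The construction that approaches $F$, and the analysis of the three-letter example, are in the appendices.

\section{Definitions and basic results}\label{defs}

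All alphabets are finite, and distributions $P=P_{ABE}$ need not be normalized. We call $P$ binary if Alice and Bob have two letters each; Eve's alphabet is unrestricted. As in \cite{JM}, $\dd{abe}$ denotes a unit mass at $(a,b,e)$.

A filtration for Alice is a pair $f=(f_0,f_1)$ of nonnegative functions on her alphabet. Up to an overall constant, $f_i(a)$ is the probability that she accepts the letter $a$ and outputs $i$. Bob's filtration is written $g=(g_0,g_1)$. Given both, put
\begin{gather*}
p_{ij}(e)=\sum_{a,b}f_i(a)g_j(b)P(a,b,e),\qquad p_{ij}=\sum_e p_{ij}(e),\\
m=\sum_e\min[p_{00}(e),p_{11}(e)],\qquad T=p_{00}+p_{01}+p_{10}+p_{11}.
\end{gather*}

\vs{\it Definition 1 [Secret-bit fraction and MESBF].} The secret-bit fraction obtained by $(f,g)$ is $\lambda=2m/T$, taken to be zero if $T=0$. The MESBF $\Lambda[P]$ is the supremum of $\lambda$ over all pairs $(f,g)$.

\vs Lemmas 1 and 2 of \cite{JM} show that these formulas agree with the operational definitions, in which public communication is allowed. We use only the formulas. Note that $\lambda$ is unchanged if either filtration is multiplied by a positive constant, or if both parties exchange their outputs $0$ and $1$.

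\vs{\it Definition 2 [Noiseless filtrations].} A filtration $f$ is noiseless if $f_0(a)f_1(a)=0$ for every $a$. We write $\Lambda_A[P]$ for the supremum of $\lambda$ when only Alice may add noise, that is, when $g$ is noiseless. Likewise $\Lambda_B[P]$ is the supremum when $f$ is noiseless, and $\Lambda_0[P]$ is the supremum when both are.

\vs A noiseless filtration may merge letters and may reject each letter with any probability. It is only required that an accepted letter determine the output. Clearly $\Lambda_0\leq\Lambda_A,\Lambda_B\leq\Lambda$. The restricted quantities can lie below $1/2$, because tossing a coin is a noisy operation.

If $m>0$, each party must use both outputs. A noiseless filtration on two letters that does so is a diagonal or antidiagonal matrix with two positive entries, and these are the reversible filtrations of \cite{JM}. Hence
\[
\Lambda_0[P]=\Lambda_R[P]\quad\mbox{for binary }P.
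\]

Two elementary changes of filtration will be used repeatedly.

\vs{\it Lemma 1.} (i) Let $\theta>0$. Replacing $f_0$ by $\theta f_0$ and $g_0$ by $g_0/\theta$ leaves $m$, $p_{00}$ and $p_{11}$ unchanged, multiplies $p_{01}$ by $\theta$, and divides $p_{10}$ by $\theta$. We call this rescaling by $\theta$. (ii) If some entries of $f$ or $g$ are lowered, and $p_{00}+p_{11}$ falls by $\ell$, then $m$ falls by at most $\ell$.

\vs{\em Proof:} Part (i) is immediate. For (ii), apply $\min[u-u',v-v']\geq\min[u,v]-u'-v'$, valid for $u',v'\geq0$, to each $e$. \done

\section{The MESBF with and without one party's noise}\label{one}

For $0<x<1$ define
\begin{equation}\label{par}
t=\frac{x}{2-x},\qquad L=\operatorname{arcosh}\frac1t,\qquad k=\tanh L=\sqrt{1-t^2},\qquad \sigma=\frac{\exp(-kL)}{t}.
\end{equation}

\vs{\it Definition 3 [The function $F$].} Let $F(x)=R(x)/(1+R(x))$, where
\begin{equation}\label{R}
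R(x)=\frac{2\sigma}{1-t}=\frac{2-x}{1-x}\,\sigma
=\frac{(2-x)^2}{x(1-x)}\left(\frac{1-\sqrt{1-x}}{1+\sqrt{1-x}}\right)^{2\sqrt{1-x}/(2-x)}.
\end{equation}

\vs{\it Theorem 1.} Let $P$ be any distribution and $0<x<1$. If $\Lambda_B[P]\leq x$, then $\Lambda[P]\leq F(x)$. If $\Lambda_0[P]\leq x$, then $\Lambda_A[P]\leq F(x)$. The same holds with $A$ and $B$ exchanged.

\vs{\it Theorem 2.} For every $0<x<1$ and $\eta>0$ there is a distribution $P$, in which Bob has two letters, such that
\[
\Lambda_0[P]\leq\Lambda_B[P]\leq x\qquad\mbox{and}\qquad\Lambda[P]\geq\Lambda_A[P]>F(x)-\eta .
\]

\vs Together the two theorems say that
\[
\sup\{\Lambda[P]:\Lambda_B[P]\leq x\}=\sup\{\Lambda_A[P]:\Lambda_0[P]\leq x\}=F(x).
\]
Theorem 2 is proved in Appendix \ref{appA}. Both proofs rest on the same curve of $2\times2$ matrices, with rows and columns indexed by $0,1$. For $\psi\in[-L,L]$ let
\[
\theta=\theta(\psi)=\exp(k\psi),\qquad w(\psi)=\frac{\cosh\psi}{2\sinh L},
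\]
\[
W(\psi)=\frac1{2\sinh L}
\begin{bmatrix}\sinh L+\sinh\psi&\theta^{-1}\sinh(L+\psi)\\ \theta\sinh(L-\psi)&\sinh L-\sinh\psi\end{bmatrix}.
\]
The function $w$ is a probability density on $[-L,L]$.

\vs{\it Lemma 2.} The matrices $W(\psi)$ have the following properties.
\begin{enumerate}
\item[(i)] They are nonnegative and of rank one, with
\[
W(-L)=\begin{bmatrix}0&0\\ \sigma&1\end{bmatrix},\qquad W(L)=\begin{bmatrix}1&\sigma\\0&0\end{bmatrix}.
\]
\item[(ii)] $W_{00}'=-W_{11}'=w$, \ $W_{01}'=tw/\theta$, \ and \ $W_{10}'=-t\theta w$.
\item[(iii)] $W_{00}-t\theta W_{01}=W_{11}-tW_{10}/\theta=(1-t\cosh\psi)/2\geq0$.
\end{enumerate}
Moreover $\sigma\geq t$.

\vs{\em Proof:} The three properties follow, in order, from the identities
\begin{align*}
\sinh(L+\psi)\sinh(L-\psi)&=\sinh^2L-\sinh^2\psi,\\
\cosh(L\pm\psi)-k\sinh(L\pm\psi)&=t\cosh\psi,\\
t\sinh(L\pm\psi)&=k\cosh\psi\pm\sinh\psi .
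\end{align*}
Integrating $W_{10}'$ gives $\sigma=t\int_{-L}^L\theta w\,d\psi$. Since $w$ is even, Jensen's inequality shows that the integral is at least one. \done

\vs{\em Proof of Theorem 1:} Fix a pair $(f,g)$ with $T>0$; for the second statement take $g$ noiseless. Put $G_j(a)=\sum_{b,e}g_j(b)P(a,b,e)$, so that $p_{ij}=\sum_af_i(a)G_j(a)$.

We first give each of Alice's letters a threshold. The vector of row sums of $W(\psi)$ is nonzero and moves continuously from $(0,1+\sigma)$ to $(1+\sigma,0)$. So there is $c_a\in[-L,L]$ at which $(f_0(a),f_1(a))$ is a multiple of it. As $W(c_a)$ has rank one,
\begin{equation}\label{cut}
f_1(a)W_{00}(c_a)=f_0(a)W_{10}(c_a),\qquad f_1(a)W_{01}(c_a)=f_0(a)W_{11}(c_a).
\end{equation}

For each $\psi\in[-L,L]$ form a new pair of filtrations. Set $f_1(a)$ to zero if $\psi<c_a$, and set $f_0(a)$ to zero otherwise. Then rescale by $\theta(\psi)$. Alice's new filtration is noiseless, and Bob's is noiseless if $g$ was. By hypothesis, the new values $m'$ and $T'$ therefore satisfy $2m'\leq xT'$.

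In terms of the original filtrations, the mass removed from $p_{00}+p_{11}$ and the new mass of disagreements are
\begin{align*}
\ell&=\sum_{a:\,\psi<c_a}f_1(a)G_1(a)+\sum_{a:\,\psi\geq c_a}f_0(a)G_0(a),\\
q&=\theta\sum_{a:\,\psi<c_a}f_0(a)G_1(a)+\theta^{-1}\sum_{a:\,\psi\geq c_a}f_1(a)G_0(a).
\end{align*}
By Lemma 1, $m'\geq m-\ell$ and $T'=p_{00}+p_{11}-\ell+q$. Since $x=(2-x)t$, we obtain for every $\psi$
\begin{equation}\label{each}
2m\leq x(p_{00}+p_{11})+(2-x)(\ell+tq).
\end{equation}

Now average over $\psi$ with density $w$. Write $f_i$ for $f_i(a)$. By Lemma 2 and (\ref{cut}), the coefficients of $G_1(a)$ and $G_0(a)$ in the average of $\ell+tq$ are
\begin{align*}
\int_{-L}^{c_a}(f_1+t\theta f_0)\,w\,d\psi&=f_1W_{00}(c_a)+f_0\big(\sigma-W_{10}(c_a)\big)=\sigma f_0,\\
\int_{c_a}^{L}(f_0+tf_1/\theta)\,w\,d\psi&=f_0W_{11}(c_a)+f_1\big(\sigma-W_{01}(c_a)\big)=\sigma f_1 .
\end{align*}
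The average of $\ell+tq$ is thus exactly $\sigma(p_{01}+p_{10})$. Subtracting $2xm$ from the average of (\ref{each}) gives
\[
2m(1-x)\leq x(p_{00}+p_{11}-2m)+(2-x)\sigma(p_{01}+p_{10})\leq(2-x)\sigma\,(T-2m).
\]
The last step uses $p_{00}+p_{11}\geq2m$ and $\sigma\geq t$. Hence $2m\leq R(x)(T-2m)$, which is $\lambda\leq F(x)$. \done

\vs At the distillability threshold of \cite{JM} the bound reads
\[
R(1/2)=9\,(3-2\sqrt2)^{2\sqrt2/3}=1.7079\ldots,\qquad F(1/2)=0.6307\ldots
\]
Most of this gain is available with three letters for Alice. The distribution
\begin{equation}\label{small}
4(\dd{000}+\dd{110})+3(\dd{*01}+\dd{111})+3(\dd{002}+\dd{*12})+5(\dd{*03}+\dd{*13})+\dd{014}+\dd{105}
\end{equation}
has $\Lambda_B\leq1/2$ by Lemma 3 of Appendix \ref{appA}. If the letters $0,1$ are kept as they are and $f_0(*)=f_1(*)=1$, then $m=15$ and $T=48$, so $\lambda=5/8$.

\vs{\it Corollary 1.} If $\Lambda_0[P]\leq x$ with $0<x<1$, then $\Lambda[P]\leq F(F(x))$. As $x\to1$,
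\[
F(x)=x+\tfrac83(1-x)^3+O\big((1-x)^4\big),\qquad F(F(x))=x+\tfrac{16}3(1-x)^3+O\big((1-x)^4\big).
\]

\vs{\em Proof:} Theorem 1 gives first $\Lambda_B\leq F(x)$ and then $\Lambda\leq F(F(x))$. Put $r=x/(1-x)$. Then $R/r=\exp(-kL)/t^2$, so
\[
\ln(R/r)=-\ln(1-k^2)-k\operatorname{artanh}k=k^4/6+O(k^6).
\]
The expansions follow from $k^2=4(1-x)/(2-x)^2$ and $F(x)-x=(R-r)/[(1+R)(1+r)]$. \done

\vs These bounds do not depend on the alphabets, so they also apply to any number of copies of a distribution. When a nearly perfect secret bit can be extracted, noise affects neither the first nor the second order of its imperfection $1-\lambda$.

\section{When reversible operations attain the MESBF}\label{bin}

By Theorem 2, noise can help at fractions arbitrarily close to one. For a party with only two letters it stops helping altogether at $2/3$.

\vs{\it Theorem 3.} If Bob has two letters and $\Lambda[P]>2/3$, then $\Lambda[P]=\Lambda_A[P]$. If $P$ is binary, then
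\[
\Lambda[P]\leq\max\{\Lambda_R[P],\,2/3\}.
\]
In particular, $\Lambda[P]=\Lambda_R[P]$ for every binary $P$ with $\Lambda_R[P]\geq2/3$.

\vs{\em Proof:} Let $(f,g)$ have $\lambda>2/3$. Then $3m>T\geq2m+p_{01}+p_{10}$, so $p_{01}+p_{10}<m$. We can rescale, without increasing $T$, so that $p_{01}$ and $p_{10}$ are both below $m/2$. If both are positive we make them equal, and if one vanishes we shrink the other. From now on the notation refers to this rescaled pair.

Put $H_i(b)=\sum_{a,e}f_i(a)P(a,b,e)$. We have
\[
\sum_bg_0(b)\big(H_0(b)-2H_1(b)\big)=p_{00}-2p_{10}\geq m-2p_{10}>0 .
\]
So some letter $b_0$ has $g_0(b_0)>0$ and $H_0(b_0)>2H_1(b_0)$. In the same way some letter $b_1$ has $H_1(b_1)>2H_0(b_1)$. These letters are distinct, and hence make up Bob's alphabet.

Set $g_1(b_0)$ and $g_0(b_1)$ to zero. Bob's filtration becomes noiseless and $T$ stays positive. The sum $p_{00}+p_{11}$ falls by $\ell=g_1(b_0)H_1(b_0)+g_0(b_1)H_0(b_1)$, while $T$ falls by at least $3\ell$. By Lemma 1 the new values satisfy $2m'-\lambda T'\geq(3\lambda-2)\ell\geq0$, so the secret-bit fraction has not decreased. This proves the first statement.

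If Alice also has two letters, repeat the argument with the parties exchanged. This only rescales Bob's filtration, which therefore stays noiseless. Thus $\Lambda>2/3$ implies $\Lambda=\Lambda_0=\Lambda_R$. \done

\vs For binary distributions the reversible optimization solved in \cite[Theorem~3]{JM} therefore gives the full MESBF whenever its value is at least $2/3$. The next section shows that no smaller constant will do.

\section{Distributions for which both parties must add noise}\label{both}

Noise on both sides is needed in a trivial sense when Eve knows everything, since two coin tosses are then the only way to reach $1/2$. The case of interest is $\Lambda>\max\{1/2,\Lambda_A,\Lambda_B\}$. Consider, for $\epsilon,\kappa>0$, the binary distribution
\begin{equation}\label{fam}
P_{\epsilon,\kappa}=(\dd{000}+\dd{110})+(\epsilon\,\dd{001}+\kappa\,\dd{011})+(\epsilon\,\dd{002}+\kappa\,\dd{102}).
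\end{equation}

\vs{\it Theorem 4.} (i) The distribution $P_{1,1}$, which is uniform on six points, has
\[
\Lambda_R=\tfrac13,\qquad\Lambda_A=\Lambda_B=\tfrac49,\qquad\Lambda\geq9-6\sqrt2>\tfrac12 .
\]
(ii) For every $x\in(1/2,2/3)$ there are $\epsilon,\kappa>0$ such that $P_{\epsilon,\kappa}$ has $x=\Lambda_R<\Lambda_A=\Lambda_B<\Lambda$.

\vs{\em Proof:} By symmetry $\Lambda_A=\Lambda_B$. To compute $\Lambda_A$, let $g$ be noiseless and $m>0$. After exchanging outputs if necessary, we may take $g_0(0)=1$ and $g_1(1)=z>0$. Eve's letter $2$ then has $p_{11}(2)=0$. So $m$ does not depend on $f_0(1)$, which we set to zero. As $m>0$ we may normalize $f_0(0)=1$. With $c=f_1(0)$ and $d=f_1(1)$,
\[
m=\min[1,zd]+\min[\epsilon,z\kappa c],\qquad T=(1+c)(1+2\epsilon+z\kappa)+d(\kappa+z).
\]
It suffices to consider $0\leq c\leq\epsilon/(z\kappa)$ and $0\leq d\leq1/z$. On this rectangle $\lambda$ is a ratio of affine functions, so it is largest at a corner. Optimizing $z$ at each of the three nonzero corners gives
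\[
\lambda_0=\frac1{1+\epsilon+\kappa},\qquad
\lambda'=\frac{2\epsilon}{1+3\epsilon+2\sqrt{\epsilon+2\epsilon^2}},\qquad
\lambda_1=\frac{2(1+\epsilon)}{2+3\epsilon+2\sqrt{\kappa^2+\epsilon+2\epsilon^2}},
\]
for $c=0$, for $d=0$, and for $c,d>0$ respectively. Hence $\Lambda_A=\max\{\lambda_0,\lambda',\lambda_1\}$. If Alice is also noiseless then $c=0$, so $\Lambda_R=\lambda_0$.

Now put $N=\sqrt{\epsilon^2+\kappa^2}$ and let both parties use the filtration
\[
\begin{bmatrix}f_0(0)&f_0(1)\\f_1(0)&f_1(1)\end{bmatrix}=\begin{bmatrix}1&0\\ \epsilon/N&\kappa/N\end{bmatrix}.
\]
Then $p_{00}(e)=p_{11}(e)$ for each $e$, with values $1,\epsilon,\epsilon$. Also $p_{01}=p_{10}=(\kappa^2+\epsilon+2\epsilon^2)/N$. The resulting fraction $\lambda_2$ is given by
\[
\frac1{\lambda_2}=1+\frac{\kappa^2+\epsilon+2\epsilon^2}{(1+2\epsilon)N}.
\]
Substituting $\epsilon=\kappa=1$ proves (i).

For (ii), let $\epsilon\to0$. Then $\lambda'\to0$ and, uniformly for $\kappa\in[1/2,1]$,
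\[
\frac1{\lambda_j}=1+\kappa+\epsilon-j\,\frac{(2\kappa-1)(\kappa+1)}{2\kappa}\,\epsilon+O(\epsilon^2),\qquad j=0,1,2 .
\]
Take $\kappa=1/x-1-\epsilon$, which tends to a point of $(1/2,1)$. For small $\epsilon$ we get $\lambda'<x=\lambda_0<\lambda_1<\lambda_2$. \done

\vs One more letter for each party removes the barrier at $2/3$.

\vs{\it Theorem 5.} For every $x\in[1/2,1)$ there is a distribution $P_x$, with three letters each for Alice and Bob, such that
\[
\Lambda_A[P_x]=\Lambda_B[P_x]\leq x<\Lambda[P_x].
\]
As $x\to1$, these distributions satisfy $\Lambda[P_x]\geq x+\big(\frac{16}9-o(1)\big)(1-x)^3$.

\vs The proof is in Appendix \ref{appB}. For $x\geq2/3$ neither party's alphabet can be smaller, by Theorem 3. The exponent $3$ cannot be improved, and $16/9$ cannot be replaced by a constant above $8/3$, by Theorem 1.

\section{Conclusion}

We have found the exact extent to which the noise of one party can raise the secret-bit fraction. We have also found the exact level, $2/3$, from which reversible filtrations are always optimal for binary distributions, and shown that optimal filtrations can require both parties to degrade their data.

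Two quantities involving both parties are not determined exactly here.
\begin{itemize}
\item The supremum of $\Lambda$ subject to $\Lambda_0\leq x$ lies between $F(x)$ and $F(F(x))$. For $x$ near one, the coefficient of $(1-x)^3$ in the gain is between $8/3$ and $16/3$.
\item For the supremum of $\Lambda$ subject to $\max\{\Lambda_A,\Lambda_B\}\leq x$, the corresponding coefficient is between $16/9$ and $8/3$.
\end{itemize}
It would also be interesting to know the largest gain for binary distributions below $2/3$.

\appendices

\section{Proof of Theorem 2}\label{appA}

Fix $x$, and with it the constants in (\ref{par}). We first describe a family of distributions that all have $\Lambda_B\leq x$. We then choose members of the family on which a noisy filtration approaches $F(x)$.

\subsection{A family of distributions}

Alice's letters are $0,1,\ldots,n+1$ and Bob's are $0,1$. Let $Q(0),\ldots,Q(n+1)$ be $2\times2$ matrices of rank one. We require all entries to be positive, except that row $0$ of $Q(0)$ and row $1$ of $Q(n+1)$ vanish. Factor them as
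\[
Q_{ij}(s)=f_i(s)G_j(s)
\]
with nonnegative factors. Thus $f_0(s)>0$ for $s\geq1$ and $f_1(s)>0$ for $s\leq n$. The numbers $G_j(s)$ will be the marginal of Alice and Bob, and $f$ will be Alice's noisy filtration. For a set $X$ of letters write $Q_{ij}(X)=\sum_{s\in X}Q_{ij}(s)$. Define
\begin{align*}
V_s&=\sum_{j\geq s}Q_{01}(j),& v_s&=\sqrt{V_s}-\sqrt{V_{s+1}},\\
U_s&=\sum_{j\leq s}Q_{10}(j),& u_s&=\sqrt{U_s}-\sqrt{U_{s-1}},
\end{align*}
with empty sums equal to zero. For $0\leq s'<s\leq n+1$ put
\begin{equation}\label{pi}
\pi_{ss'}=\frac x2\Big(Q_{00}(s)\,\delta_{s',0}+Q_{11}(s')\,\delta_{s,n+1}+2v_su_{s'}\Big),
\end{equation}
and put $\pi_{ss'}=0$ for $s'\geq s$. Let $c\in(0,1]$ be such that all the residuals
\[
\rho_0(s)=Q_{00}(s)-c\sum_{s'}\pi_{ss'},\qquad\rho_1(s)=Q_{11}(s)-c\sum_{s'}\pi_{s's}
\]
are nonnegative.

Eve has two kinds of letter. A pair letter $(s,s')$, with $s'<s$, leaves her two possibilities:
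\[
P\big(s,0,(s,s')\big)=\frac{c\,\pi_{ss'}}{f_0(s)},\qquad P\big(s',1,(s,s')\big)=\frac{c\,\pi_{ss'}}{f_1(s')}.
\]
A single letter $s$ tells her that Alice holds $s$. Its masses $P(s,j,s)$ are fixed by $\sum_eP(s,j,e)=G_j(s)$, and they are nonnegative because the residuals are. All other entries of $P$ vanish.

\vs{\it Lemma 3.} This distribution has $\Lambda_B[P]\leq x$. If Alice applies $f$ and Bob outputs his letter, then
\begin{equation}\label{val}
p_{ij}=\sum_sQ_{ij}(s),\qquad2m=p_{00}+p_{11}-\sum_s|\rho_0(s)-\rho_1(s)| .
\end{equation}

\vs{\em Proof:} Under the stated filtrations a pair letter has $p_{00}(e)=p_{11}(e)=c\pi_{ss'}$. The single letter $s$ has $p_{00}(e)=\rho_0(s)$ and $p_{11}(e)=\rho_1(s)$. This gives (\ref{val}).

We next bound $\pi$ on rectangles. For any set $X$ we have $\sum_{s\in X}v_s\leq\sqrt{Q_{01}(X)}$. Indeed, $v_s$ is the value at $y=V_{s+1}$ of the nonincreasing function $\sqrt{y+Q_{01}(s)}-\sqrt y$. Replacing $V_{s+1}$ by $\sum_{j\in X,\,j>s}Q_{01}(j)$ can only increase each term, and makes the sum telescope. In the same way $\sum_{s\in Y}u_s\leq\sqrt{Q_{10}(Y)}$. So for all sets $X,Y$ and all $z>0$,
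\begin{align}
2\sum_{s\in X,\,s'\in Y}\pi_{ss'}&\leq x\Big(Q_{00}(X)+Q_{11}(Y)+2\sqrt{Q_{01}(X)Q_{10}(Y)}\Big)\nonumber\\
&\leq x\Big(Q_{00}(X)+zQ_{01}(X)+Q_{11}(Y)+z^{-1}Q_{10}(Y)\Big).\label{rect}
\end{align}

Now let Alice use any noiseless filtration $\tilde f$, and let Bob use any $g$. We must show that $2m\leq xT$. Single letters contribute nothing to $m$. A pair letter $(s,s')$ contributes only if Alice sends $s$ and $s'$ to different outputs. If she sends $s$ to $0$ and $s'$ to $1$, the contribution involves only the diagonal entries $g_0(0),g_1(1)$. In the opposite case it involves only the antidiagonal entries $g_1(0),g_0(1)$. Thus $m$, like $T$, is the sum of its values for the diagonal and antidiagonal parts of $g$. Exchanging the outputs of both parties turns the second part into a diagonal one. It therefore suffices to treat diagonal $g$. We may take $g_0(0)=1$ and $g_1(1)=z>0$, since a zero entry gives $m=0$.

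Put $\xi_s=\tilde f_0(s)/f_0(s)$ for $s\geq1$ and $\zeta_s=z\tilde f_1(s)/f_1(s)$ for $s\leq n$, with $\xi_0=\zeta_{n+1}=0$. Then
\begin{align*}
m&=c\sum_{s,s'}\pi_{ss'}\min[\xi_s,\zeta_{s'}],\\
T&\geq\sum_s\xi_s\big(Q_{00}(s)+zQ_{01}(s)\big)+\sum_s\zeta_s\big(Q_{11}(s)+z^{-1}Q_{10}(s)\big).
\end{align*}
Apply (\ref{rect}) to $X=\{s:\xi_s>y\}$ and $Y=\{s:\zeta_s>y\}$, and integrate over $y>0$. As $c\leq1$, the result is $2m\leq xT$. \done

\vs For example, take $x=1/2$, $n=1$, $c=1$ and
\[
Q(0)=\begin{bmatrix}0&0\\1&7\end{bmatrix},\qquad Q(1)=\begin{bmatrix}8&8\\8&8\end{bmatrix},\qquad Q(2)=\begin{bmatrix}7&1\\0&0\end{bmatrix},
\]
with all nonzero $f_i(s)$ equal to one. Then $\pi_{10}=\pi_{21}=3$ and $\pi_{20}=4$. Renaming Alice's letters $0,1,2$ as $1,*,0$ gives the distribution (\ref{small}).

\subsection{Choice of the matrices}

Put
\[
K=\frac2{1-t},\qquad\gamma=t(K+2t),\qquad\mu=t\exp(-kL).
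\]
Note that $\gamma+2k^2=tK+2=K$ and that $x/2=t/(1+t)$. For $1\leq s\leq n$ let $\psi_s=-L+(2s-1)L/n$ and $\theta_s=\theta(\psi_s)$. We take
\[
Q(0)=\begin{bmatrix}0&0\\ \mu&\gamma\end{bmatrix},\qquad
Q(s)=\frac{2L}{n}\cdot\frac{2k}{\cosh^2\psi_s}\,W(\psi_s),\qquad
Q(n+1)=\begin{bmatrix}\gamma&\mu\\0&0\end{bmatrix}.
\]
These matrices have rank one by Lemma 2(i), and they have the required pattern of positive entries. Below, $o(1)$ refers to $n\to\infty$ with $x$ fixed, and is uniform in $s$.

Differentiation gives
\[
\frac{d}{d\psi}\,\frac{\theta}{\cosh\psi}=\frac{2k\,W_{10}(\psi)}{\cosh^2\psi},\qquad
\frac{d}{d\psi}\,\frac{1}{\theta\cosh\psi}=-\frac{2k\,W_{01}(\psi)}{\cosh^2\psi}.
\]
Here $\theta/\cosh\psi$ equals $\mu$ at $-L$, and $1/(\theta\cosh\psi)$ equals $\mu$ at $L$. Apart from the term $\mu$, the sums defining $U_s$ and $V_s$ are Riemann sums for the corresponding integrals. Hence, for $1\leq s\leq n$,
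\begin{equation}\label{UV}
U_{s-1},\,U_s=\frac{\theta_s}{\cosh\psi_s}+o(1),\qquad V_s,\,V_{s+1}=\frac1{\theta_s\cosh\psi_s}+o(1).
\end{equation}
All four numbers are at least $\mu>0$. Also $\int_{-L}^L2kW_{ii}(\psi)\cosh^{-2}\psi\,d\psi=2k^2$ for $i=0,1$. The totals in (\ref{val}) therefore satisfy
\begin{equation}\label{tot}
p_{00},\,p_{11}\to\gamma+2k^2=K,\qquad p_{01},\,p_{10}\to t\exp(kL)=1/\sigma .
\end{equation}

It remains to show that the residuals can be made nonnegative and nearly equal. By Lemma 2(iii) we may define, for $1\leq s\leq n$,
\[
h_s=\frac{Q_{00}(s)-t\theta_sQ_{01}(s)}{1+t}=\frac{Q_{11}(s)-tQ_{10}(s)/\theta_s}{1+t}\geq0 .
\]
Put $h_0=h_{n+1}=0$. We claim that for every $s$
\begin{equation}\label{rows}
\sum_{s'}\pi_{ss'}=(1+o(1))\big(Q_{00}(s)-h_s\big),\qquad\sum_{s'}\pi_{s's}=(1+o(1))\big(Q_{11}(s)-h_s\big).
\end{equation}
For $1\leq s\leq n$, equations (\ref{pi}) and (\ref{UV}) give
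\[
\sum_{s'}\pi_{ss'}=\frac t{1+t}\left(Q_{00}(s)+\frac{2\sqrt{U_{s-1}}}{\sqrt{V_s}+\sqrt{V_{s+1}}}\,Q_{01}(s)\right)
=(1+o(1))\,\frac{t\big(Q_{00}(s)+\theta_sQ_{01}(s)\big)}{1+t},
\]
and the last fraction equals $Q_{00}(s)-h_s$. For $s=n+1$, equation (\ref{tot}) gives
\[
\sum_{s'}\pi_{n+1,s'}=\frac t{1+t}\Big(\gamma+p_{11}+2\sqrt{\mu\,p_{10}}\Big)\to\frac t{1+t}(\gamma+K+2t)=\gamma .
\]
For $s=0$ both sides vanish. This proves the first half of (\ref{rows}). The second half follows from the symmetry $Q_{ij}(s)=Q_{1-i,1-j}(n+1-s)$.

By (\ref{rows}) we can choose $c\leq1$ with $c=1-o(1)$ so that, for $i=0,1$ and all $s$,
\[
h_s\leq\rho_i(s)\leq h_s+o(1)\,Q_{ii}(s).
\]
The residuals are then nonnegative, so Lemma 3 applies and $\Lambda_B[P]\leq x$. Moreover $\sum_s|\rho_0(s)-\rho_1(s)|\to0$. By (\ref{val}) and (\ref{tot}), the fraction obtained when Alice applies $f$ and Bob outputs his letter tends to
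\[
\frac{2K}{2K+2/\sigma}=\frac{R(x)}{1+R(x)}=F(x).
\]
Bob's filtration is noiseless, so $\Lambda_A[P]>F(x)-\eta$ for large $n$. \done

\section{Proof of Theorem 5}\label{appB}

Let $r=x/(1-x)\geq1$, and put
\[
\beta=\min\Big\{\frac r8,\frac8{3r}\Big\},\qquad\alpha=r(1+2\beta)-\frac{10}3\beta .
\]
Then $\alpha+2\beta\geq r\geq8\beta$. In particular $\alpha>0$ and
\begin{equation}\label{heavy}
4\beta\leq x(\alpha+2\beta).
\end{equation}
Alice and Bob have letters $0,1,*$, and
\begin{align*}
P_x={}&\alpha(\dd{000}+\dd{110})+\beta(\dd{*01}+\dd{111})+\beta(\dd{*12}+\dd{002})\\
&+\beta(\dd{0*3}+\dd{113})+\beta(\dd{1*4}+\dd{004})+\dd{015}+\dd{106}.
\end{align*}
Up to relabelling Eve's letters, $P_x$ is invariant under exchanging the parties, and under exchanging the letters $0$ and $1$ for both parties. In particular $\Lambda_A=\Lambda_B$.

\subsection{Noise on both sides}

Let each party keep the letters $0,1$ as they are and send $*$ to each output with weight one. Then $m=\alpha+4\beta$ and $T-2m=2+4\beta$, so
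\[
\frac\lambda{1-\lambda}=r+\frac{2\beta}{3(1+2\beta)}>r .
\]
Hence $\Lambda[P_x]>x$. For large $r$ the excess over $r$ equals $16/(9r+48)$, which gives $\lambda=x+\big(\frac{16}9-o(1)\big)(1-x)^3$.

\subsection{Noise on one side}

Let $g$ be noiseless and $f$ arbitrary. We show that $2m\leq xT$.

Suppose first that Bob does not send his letters $0$ and $1$ to different outputs with positive weights. Then only Eve's letters $3$ and $4$ can contribute to $m$. Put $\omega_a=(f_0(a)+f_1(a))(g_0(a)+g_1(a))$ for $a=0,1$. Since $g$ is noiseless, Eve's letter $3$ contributes only if one of its two points supplies all of $p_{00}(3)$ and the other all of $p_{11}(3)$. It therefore contributes at most $\beta\omega_1$. Likewise her letter $4$ contributes at most $\beta\omega_0$. As $T\geq(\alpha+2\beta)(\omega_0+\omega_1)$, the claim follows from (\ref{heavy}).

Otherwise, by the symmetry of $P_x$ and an exchange of outputs, we may assume that $g_0(0)=1$, $g_1(1)=\theta>0$ and $g_0(*)=z\geq0$, with Bob's other entries zero. Put
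\[
y_0=f_0(0),\qquad y_1=\theta f_1(1),\qquad s_0=f_0(*),\qquad s_1=\theta f_1(*).
\]
The entries $f_1(0)$ and $f_0(1)$ do not affect $m$, so we set them to zero. Then
\begin{align*}
m&=\alpha\min[y_0,y_1]+\beta\big(\min[s_0,y_1]+\min[s_1,y_0]+\min[zy_0,y_1]\big),\\
T&=(\alpha+2\beta)(y_0+y_1)+\theta y_0+\frac{y_1}\theta
+\beta\Big(s_0(1+\theta)+s_1\Big(1+\frac1\theta\Big)+z\Big(y_0+\frac{y_1}\theta\Big)\Big).
\end{align*}

We make several changes, none of which decreases $2m-xT$. First lower $z$, if necessary, so that $zy_0\leq y_1$. Next lower the larger of $y_0,y_1$ to the smaller, say by an amount $\Delta$. This reduces $m$ by at most $2\beta\Delta$; if $y_0$ was the larger, we use here that $z\leq1$. It reduces $T$ by at least $(\alpha+2\beta)\Delta$, so by (\ref{heavy}) the change is allowed. If now $y_0=y_1=0$, then $m=0$ and we are done. Otherwise normalize Alice's filtration so that $y_0=y_1=1$, which preserves the sign of $2m-xT$.

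We may now assume $s_0,s_1,z\in[0,1]$. On this cube $2m-xT$ is affine, so it is enough to check the corners. Write $i=s_0\in\{0,1\}$, $j=s_1+z\in\{0,1,2\}$ and $d=4-i-j$. Then
\[
2m=2\alpha+2\beta(i+j)=r(2+4\beta)+\tfrac43\beta-2\beta d
\]
and
\begin{align*}
T-2m&=\beta d+\theta(1+i\beta)+\frac{1+j\beta}\theta\\
&\geq2+4\beta-\big(\sqrt{1+i\beta}-\sqrt{1+j\beta}\big)^2\geq2+4\beta-\tfrac14(i-j)^2\beta^2 .
\end{align*}
Since $r\beta\leq8/3$,
\[
2m-r(T-2m)\leq\beta\Big(\tfrac43-2d+\tfrac23(i-j)^2\Big).
\]
Either $d=1$ and $|i-j|=1$, or $d\geq2$ and $|i-j|\leq2$. In both cases the right side is at most zero. Thus $2m\leq r(T-2m)$, which is $2m\leq xT$. \done

\end{document}
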